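\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Bc}{\mathcal B_c}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}
\title{Ill-Posedness of Robust Stabilization for Plants of Unrestricted Order, and the Cost of Time Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a robustly stabilizing controller can be determined within a prescribed tolerance from an approximate model, with one model accuracy serving for a whole class of plants. The plants are scalar, strictly causal, discrete-time and of unrestricted order. The controllers are linear and may be time-varying. No optimality is required, only a fixed positive stability margin. We show that in the gap metric the task is impossible. On the real rational plants that admit a margin $b<1$, however close $b$ is to one, every design rule that guarantees a fixed positive margin sends some arbitrarily close plants to controllers a fixed distance apart. When the model is a pair of coprime factors perturbed in operator norm, the answer depends on time variation. For period $p$, the best margin compatible with every tolerance is positive and lies between two decaying exponentials in $p$. Here the rule may depend on the tolerance. For general linear time-varying (LTV) plants this margin is zero. The negative results come from products of analytic shears switched by Gaussian random functions. The positive result comes from a corona theorem with a prescribed tolerance and a norm bound independent of that tolerance.
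\end{abstract}

\section*{Mathematical Preliminaries and Notation}
\begin{itemize}
\item Signals in $\ell^2$ are indexed by $t=0,1,2,\dots$. A causal system is an infinite lower triangular matrix, bounded or not. It is strictly causal if its diagonal vanishes. We write $\Bc$ for the bounded causal systems, and for block matrices formed from them.

\item The unit circle $\TT$ carries normalized Lebesgue measure, and $z$ represents the unit delay. The Euclidean norm is $|\cdot|$, and $\langle a,c\rangle=\sum a_j\bar c_j$. The symbol $\|\cdot\|$ denotes the operator norm or, for a function on $\TT$, the essential supremum of its norm. Adjoint and transpose are written $^\star$ and $^T$.

\item Grouping samples in blocks of length $p$ (lifting) identifies the $p$-periodic scalar systems in $\Bc$ with the $p\times p$ matrices over $H^\infty$ that are lower triangular at $z=0$.

\item Let $S$ be the delay by one period. The \emph{time average} $X^\natural$ of $X\in\Bc$ is the weak limit of $S^{\star j}XS^j$ along a fixed Banach limit, as in \cite{shda}. The map $X\mapsto X^\natural$ is a linear contraction onto the $p$-periodic systems in $\Bc$. If $A\in\Bc$ is $p$-periodic, causality gives $(XA)^\natural=X^\natural A$ and $(AX)^\natural=AX^\natural$.

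\item If $v>0$ is Lipschitz on $\TT$, there is a unique outer function $q$ with $|q|=v$ and $q(0)=\exp\int\log v$. Both $q$ and $1/q$ belong to the disc algebra, with H\"older bounds depending only on the supremum and the Lipschitz constant of $|\log v|$ and $\log v$, respectively \cite{garnett}.

\item The gap between two closed subspaces is the norm of the difference of their orthogonal projections. It equals the supremum of the distances from unit vectors of either subspace to the other one.
\end{itemize}

\section{Introduction}\label{intro}
The gap metric \cite{zs} measures the model errors that feedback can tolerate, and the largest stability margin of a linear time-invariant (LTI) plant is given by the norm of a Hankel operator \cite{gm,gs}. Nest algebras carry much of this theory over to LTV systems \cite{arveson,dale,feintuch}. In that setting Djouadi \cite{djouadi} treats optimal disturbance rejection and mixed sensitivity for possibly infinite dimensional plants, with robustness in the gap metric as a special case. One of his questions is whether the controllers can be computed to any desired accuracy. His finite dimensional approximations concern one exactly known model.

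An infinite dimensional plant is rarely known exactly. Two users of the same design method will start from slightly different models, and would like to obtain nearly the same controller. Optimal $H^\infty$ solutions can fail this test, since they may depend discontinuously on the data; see \cite{smith} and the account of best analytic approximation in \cite{peller}. The usual remedy is to give up some performance. For example, the theory of slow adaptation of Zames and Wang \cite{zw} uses suboptimal interpolants, for which Lipschitz estimates hold between suitably chosen norms \cite{wz}.

Here we give up performance altogether and keep only a fixed positive stability margin. Is the design problem then well posed, uniformly over plants that are easy to stabilize? Does it matter whether the plant is presented by its graph or by coprime factors? Does time variation matter? We answer these questions for scalar strictly causal plants in discrete time and linear controllers. Margins are at most one, and we fix $0<b<1$.

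In the gap metric the answer is negative already for real rational LTI plants that admit margin $b$, provided their order is not bounded. Every rule that guarantees a margin $\beta>0$ assigns controllers at distance at least $c(b,\beta)>0$ to some arbitrarily close plants (Theorem~\ref{tgap}). Thus no uniformly continuous rule can guarantee margin $10^{-6}$ on the plants that admit margin $0.99$, even if it uses time-varying controllers.

Coprime factors carry more information. For $p$-periodic factors of norm at most one with a causal left inverse of norm at most $1/b$, every tolerance can be met by a suitable rule at a margin that does not depend on the tolerance. The supremum $\beta_\star$ of such margins satisfies
\begin{equation}\label{law}
2^{-9}\Bigl(\frac{b^5}{4}\Bigr)^{p}\;\le\;\beta_\star\;\le\;4(1+\rho^2)^{-p/2},
\qquad \rho:=\frac{b^{-1/2}-1}{4}
\end{equation}
(Theorem~\ref{tperiod}). For general LTV factors $\beta_\star=0$. Each plant in these classes admits margin $b$, whatever its period. The exponential loss is caused entirely by asking that close models receive close controllers.

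In operator terms, we study how the solution of a corona problem can be made to depend on its data. Existence of solutions is due to Carleson \cite{carleson}, to Fuhrmann \cite{fuhrmann} for matrices, and to Arveson \cite{arveson} for nest algebras. Merely continuous dependence is easy: if $LA=I$, then $(LA')^{-1}L$ solves the problem for $A'$ near $A$, and these solutions can be glued by a partition of unity. Uniformity is the difficulty. Lindenstrauss's method \cite{lind} excludes uniformly continuous projections by passing to linear ones, but it uses maps defined on a whole linear space, whereas our data form a bounded nonconvex set. The closest precedent for (\ref{law}) is Treil's theorem \cite{treil} that the constant in the matrix corona theorem grows exponentially with the size of the matrix. We hide growth of this kind on a set of small measure. This makes each problem easy, and we show that a rule insensitive to small errors cannot exploit the smallness of the set.

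Section~\ref{formulation} defines designs and well-posedness. Section~\ref{rare} proves the lemma on analytic functions behind the negative results. The plants are built in Section~\ref{plants}, and ill-posedness is deduced in Section~\ref{negative}. Section~\ref{corona} proves the corona theorem, which is applied to periodic plants in Section~\ref{periodic}. Section~\ref{conclusion} lists what remains open.

\section{Problem formulation}\label{formulation}
A plant is a system $P=NM^{-1}$, where $A=\binom{M}{N}\in\Bc$ satisfies

\medskip
\noindent{\bf (A1)} $N$ is strictly causal, and $A$ has a left inverse in $\Bc$.
\medskip

\noindent If $XM+YN=I$, the diagonal entries satisfy $X_{tt}M_{tt}=1$. Hence $M$ and $X$ are invertible as lower triangular matrices. A controller is any causal system $K$. It stabilizes $P$ if the closed loop
\[
\Pi=\binom{I}{P}(I+KP)^{-1}\begin{pmatrix}I&K\end{pmatrix}
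\]
is bounded, and its \emph{margin} is then $1/\|\Pi\|$. The stabilizing controllers correspond to the left inverses $L=(X\;\;Y)\in\Bc$ of $A$ through
\begin{equation}\label{bezout}
K=X^{-1}Y,\qquad L=(M+KN)^{-1}\begin{pmatrix}I&K\end{pmatrix},\qquad \Pi=AL .
\end{equation}

For a causal system $P$, let $\mathcal G_t(P)$ be the space of pairs $(u,Pu)\in\ell^2\times\ell^2$ that vanish before time $t$. Under (A1) it is the image under $A$ of the signals vanishing before $t$. Following \cite{feintuch}, $\gap(P,P')$ is the supremum over $t$ of the gap between $\mathcal G_t(P)$ and $\mathcal G_t(P')$. For LTI systems this is the usual gap.

The closed loop is the projection onto $\mathcal G_0(P)$ along $\{(-Ky,y)\}$. Two loops with margins at least $\beta$ therefore satisfy
\begin{equation}\label{loop}
\gap(K,K')\;\le\;\|\Pi-\Pi'\|\;\le\;2\beta^{-2}\bigl(\gap(P,P')+\gap(K,K')\bigr).
\end{equation}
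For the first inequality, approximate $v\in\ker\Pi$ by $(I-\Pi')v$ and use causality and symmetry. For the second, write $\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi)$ and use $\|I-\Pi\|,\|I-\Pi'\|\le2/\beta$.

For $0<b<1$ we consider three metric spaces of models.
\begin{itemize}
\item $\mathcal P(b)$ consists of the real rational strictly causal LTI plants for which some controller has margin at least $b$. The distance is the gap.
\item $\mathcal F(b)$ consists of the pairs $A$ satisfying (A1) with $\|A\|\le1$ and with a causal left inverse of norm at most $1/b$. The distance is $\|A-A'\|$.
\item $\mathcal F_p(b)$ consists of the $p$-periodic members of $\mathcal F(b)$.
\end{itemize}

A \emph{design of margin $\beta$} is any map that assigns to each model a controller with margin at least $\beta$. It need not be measurable, and its controllers need not be periodic. A class is \emph{well posed at margin $\beta$} if, for every $\eta>0$, there are $\delta>0$ and a design of margin $\beta$ such that models at distance at most $\delta$ receive controllers at gap at most $\eta$. Let $\beta_\star$ be the supremum of these margins, or zero if there are none.

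A uniformly continuous design of margin $\beta$ makes its class well posed at that margin. Upper bounds on $\beta_\star$ therefore apply to all uniformly continuous designs.

\section{Analytic Functions That Are Small on a Rare Set}\label{rare}
An outer function can equal one at the origin, stay bounded, and be small on a given set of small measure. We show that no choice of such functions, outer or not, is insensitive to small changes in the function defining the set.

Let $\mathcal W_n$ be the space of real trigonometric polynomials of degree at most $n$. Fix $R>0$, put $\phi(x)=\min(1,\max(0,x-R))$, and for $w\in\mathcal W_n$ define
\[
\hat w=\frac{w}{\max(1,\|w\|_2)},\qquad f_w(z)=\max\bigl(\phi(\hat w(z)),\,\phi(\hat w(\bar z))\bigr).
\]
Then $0\le f_w\le1$, $f_w(\bar z)=f_w(z)$, and
\begin{equation}\label{gate}
\operatorname{meas}\{f_w>0\}\le 2/R^2,\qquad \|f_w-f_{w'}\|\le(R+2)\|w-w'\| .
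\end{equation}
The first bound is Chebyshev's inequality. For the second, move from $w$ to $w'$ along a segment. The value $\hat w(z)$ changes at a rate at most $(1+|\hat w(z)|)\|w-w'\|$, and $\phi$ varies only on $[R,R+1]$. For fixed $n$, the functions $f_w$ are also uniformly Lipschitz on $\TT$.

For $w=(w_1,\dots,w_m)\in\mathcal W_n^m$ write $\|w\|=\max_k\|w_k\|$.

\begin{lemma}\label{lrare}
Given $m\ge1$, $R>0$ and $C_0\ge1$, there is $c_0>0$ such that, for each $\delta\in(0,1]$, some $n$ has the following property. Let $D_1,\dots,D_m$ be any positive integers, and put
\[
\Omega_w=\{z\in\TT:\ f_{w_k}(z^{D_k})=1\text{ for all }k\},\qquad w\in\mathcal W_n^m .
\]
If functions $g_w\in H^\infty$ satisfy $\|g_w\|\le C_0$, $g_w(0)=1$ and $|g_w|\le\frac12$ a.e.\ on $\Omega_w$, then
\[
\omega:=\sup\{\|g_w-g_{w'}\|:\ \|w-w'\|\le\delta\}\ \ge\ c_0 .
\]
\end{lemma}
{\bf Proof.} Put $T=\sqrt{8mC_0}$ and $\alpha=(R+2)(T+2)$. Choose $n$ so that $\Lambda:=\sum_{j\le n}1/j$ is at least $\max(\alpha,4m/\delta)$.

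Take a Borel map $w\mapsto[w]$ with countable range and $\|[w]-w\|\le\delta/4$, and put $\gamma_w=g_{[w]}$. Subdividing a segment gives
\begin{equation}\label{chain}
\|\gamma_w-\gamma_{w'}\|\le\omega\,(1+2\|w-w'\|/\delta).
\end{equation}
Only countably many functions occur. Thus $\gamma_w(z)$ is jointly measurable, and all our bounds hold pointwise outside one null subset of $\TT$.

Let the real and imaginary parts of $\xi_{kj}$ be independent standard normal variables, and set
\[
h_k(y)=\sum_{j=1}^n\frac{\xi_{kj}\,y^j}{\sqrt{j\Lambda}},\qquad w_k=\re h_k .
\]
The mean value property and Fubini's theorem give
\begin{equation}\label{mean}
1=\int_\TT\EE\Bigl[\gamma_w(z)\exp\Bigl(\alpha\sum_k h_k(z^{D_k})\Bigr)\Bigr].
\end{equation}
We estimate the expectation for a fixed $z$ outside the null set. Write $h_k(z^{D_k})=u_k+iv_k$. This is the component of $(\xi_{kj})_j$ along a unit vector. Hence
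\[
h_k=h_k^0+(u_k+iv_k)\chi_k,\qquad \chi_k(y)=\frac1\Lambda\sum_{j=1}^n\frac{(y\bar z^{D_k})^j}{j},
\]
where all the $h_k^0,u_k,v_k$ are independent and $u_k,v_k$ are standard normal. The partial sums of $\sum_j j^{-1}\sin jx$ are bounded by $2$, so
\[
\chi_k(z^{D_k})=1,\qquad \|\im\chi_k\|\le2/\Lambda,\qquad \|\re\chi_k\|_2\le1/\Lambda .
\]

Put $w_k^0=\re h_k^0+u_k\re\chi_k=w_k+v_k\im\chi_k$. Then $\|w-w^0\|\le(2/\Lambda)\sum_k|v_k|$. By (\ref{chain}), replacing $\gamma_w$ with $\gamma_{w^0}$ changes the expectation in (\ref{mean}) by at most
\[
\omega\,e^{m\alpha^2/2}\Bigl(1+\frac{4m}{\delta\Lambda}\Bigr)\le2\omega\,e^{m\alpha^2/2}.
\]
Now $w^0$ is independent of the $v_k$. Integrating them out, and then shifting the $u_k$, yields
\[
\EE\bigl[\gamma_{w^0}(z)e^{\alpha\sum(u_k+iv_k)}\bigr]
=\EE\bigl[\gamma_{w^0}(z)e^{\alpha\sum u_k-m\alpha^2/2}\bigr]
=\EE\,\gamma_{w^1}(z),\qquad w_k^1=w_k^0+\alpha\re\chi_k .
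\]

We have $\EE\|w_k^0\|_2^2\le\EE\|w_k\|_2^2=1$. Outside an event of probability at most $2m/T^2=1/(4C_0)$, therefore, $|u_k|\le T$ and $\|w_k^0\|_2\le T$ for every $k$. In that case
\[
[w^1]_k(z^{D_k})\ge\alpha-T-1\ge(R+1)(T+2),\qquad \|[w^1]_k\|_2\le T+2,
\]
so $z\in\Omega_{[w^1]}$. It follows that $|\EE\,\gamma_{w^1}(z)|\le\frac34$. From (\ref{mean}) we get $1\le\frac34+2\omega e^{m\alpha^2/2}$, and we may take $c_0=\frac18e^{-m\alpha^2/2}$. $\blacksquare$

\section{A Family of Easily Stabilized Plants}\label{plants}
We next construct plants in which damping on a rare set is needed for any reasonable margin. Fix $b$ and $m$, take $\rho$ from (\ref{law}), and put
\[
s=\sqrt{1+\rho^2},\qquad R^2=2m\log_2(2s^2).
\]
Note that $s(1+4\rho)<(1+4\rho)^2=1/b$.

It is convenient to start on $\TT^{2m}$, with the variables ordered as $y_1,\lambda_1,\dots,y_m,\lambda_m$. Let $\mathcal A$ be the uniformly closed span of the constants and of the monomials whose last nonzero exponent is positive. This is an algebra on which the mean is multiplicative. We use it through the following fact.

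\medskip
\noindent{\bf (P)} If $\psi$ is a disc algebra function of one variable with $\psi(0)=0$, and $\varphi$ is a continuous function of earlier variables, then $\psi\varphi$ lies in $\mathcal A$ and has mean zero.
\medskip

For $w\in\mathcal W_n^m$ put $f_k=f_{w_k}(y_k)$, $\zeta_k=\rho f_k\lambda_k$ and $s_k=(1+\rho^2f_k^2)^{1/2}$. Let $e_0,\dots,e_p$ be the standard basis of $\CC^{p+1}$, and let $E=(e_1\ \cdots\ e_p)$. Starting from $\nu_0=e_0$, and given a unit vector $x_k\perp\nu_{k-1}$, define
\[
G_k=I+\zeta_k\nu_{k-1}x_k^\star,\qquad \nu_k=\frac{\nu_{k-1}-\bar\zeta_kx_k}{s_k},\qquad G=G_m\cdots G_1 .
\]
The recursion for the unit vectors $\nu_k$ is of Rudin--Shapiro type; compare \cite{fournier}. Since $G_k^{-1}=I-\zeta_k\nu_{k-1}x_k^\star$, we have
\begin{equation}\label{normal}
\nu_{k-1}^\star G_k^{-1}=s_k\nu_k^\star,\qquad \nu_m^\star G=(s_1\cdots s_m)^{-1}e_0^\star .
\end{equation}
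We use two choices of the $x_k$ and of a scalar factor $o$.
\begin{itemize}
\item[I.] Take $p=1$, $x_1=e_1$ and $x_{k+1}=G_kx_k/s_k$. Then $|Ge_1|=s_1\cdots s_m$. Let $o=\prod_k o_k(y_k)$, where $o_k$ is outer with modulus $1/s_k$.
\item[II.] Take $p=m$, $x_k=e_k$ and $o=1$. Then $Ge_k=e_k+\zeta_k\nu_{k-1}$ for $k\ge1$. These vectors are orthogonal and have lengths $s_k$.
\end{itemize}
In both cases $G$ and $\nu_m$ are smooth functions of $\zeta_1,\dots,\zeta_m$. By (P), the matrices $G_k^{\pm1}$ have entries in $\mathcal A$ and mean $I$. The matrix
\[
\mathsf A_w=o\,GE
\]
has entries in $\mathcal A$, range $\nu_m^\perp$, and singular values in $[1,s]$. Its mean is a positive multiple of $E$.

\begin{lemma}\label{lgood}
In both cases $\mathsf A_w$ has a left inverse $\mathsf L_w$ with entries in $\mathcal A$ and $\|\mathsf L_w\|\le1+4\rho$. For fixed $n$, the families $\mathsf A_w$ and $\mathsf L_w$ are equicontinuous on $\TT^{2m}$.
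\end{lemma}
{\bf Proof.} Let $q_k(y_k)$ be outer with
\[
|q_k|=\tau_k\,(1-f_k/2)\,s_k^{-2},
\]
where the constant $\tau_k$ is chosen so that $q_k(0)=1$. By (\ref{gate}), $1\le\tau_k\le(2s^2)^{2/R^2}=2^{1/m}$.

We construct matrices $\Sigma_k=(\nu_k+r_k)\nu_k^\star$ over $\mathcal A$, with $r_k\perp\nu_k$, that depend only on the first $2k$ variables. Start with $r_0=0$ and put
\[
\Sigma_k=G_k\bigl[\Sigma_{k-1}+(q_k-1)r_{k-1}\nu_{k-1}^\star\bigr]G_k^{-1}.
\]
The entries lie in $\mathcal A$ by (P). By (\ref{normal}), $\Sigma_k$ has the required form, with
\[
r_k=(s_k\nu_{k-1}-\nu_k)+s_kq_kG_kr_{k-1}.
\]
Both terms are orthogonal to $\nu_k$. The first has length $|\zeta_k|$, and $|G_kr_{k-1}|\le s_k|r_{k-1}|$ because $r_{k-1}\perp\nu_{k-1}$. Hence
\[
|r_k|\le\rho f_k+\tau_k(1-f_k/2)\,|r_{k-1}| .
\]
By induction, $|r_k|\le2\rho\,\tau_1\cdots\tau_k\le4\rho$.

Thus $I-\Sigma_m$ is a projection onto $\nu_m^\perp$ of norm at most $1+4\rho$. Put $\mathsf L_w=o^{-1}E^\star G^{-1}(I-\Sigma_m)$. Then $\mathsf L_w\mathsf A_w=I$ and $\mathsf A_w\mathsf L_w=I-\Sigma_m$. Since $\mathsf A_w$ does not decrease lengths, the norm bound follows. Equicontinuity follows from the uniform Lipschitz bound on the $f_k$ and the resulting H\"older bounds on $o_k^{\pm1}$ and $q_k$. $\blacksquare$

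\medskip
We now return to one variable. For an integer $D\ge2$ let $\iota(z)=(z,z^D,\dots,z^{D^{2m-1}})$, and define
\[
\mathcal J\varphi=(\sigma_D\varphi)\circ\iota,
\]
where $\sigma_D$ is the product Fej\'er mean with exponents of modulus less than $D$. The map $\mathcal J$ is a linear contraction. For such exponents, $\sum_i n_iD^i$ has the sign of the last nonzero $n_i$. So $\mathcal J$ sends $\varphi\in\mathcal A$ to an analytic polynomial whose value at zero is the mean of $\varphi$. Also, $\|\mathcal J\varphi-\varphi\circ\iota\|\to0$ as $D\to\infty$, uniformly on equicontinuous families.

Let $G^\circ$ be the matrix $G$ formed with every $f_k$ replaced by $1$. Given $n$ and $\varepsilon>0$, choose $D$ so that
\begin{equation}\label{approx}
\|\mathcal J\varphi-\varphi\circ\iota\|\le\varepsilon\quad\text{for }\varphi=\mathsf A_w,\ \mathsf L_w,\ G^\circ\text{ and all }w\in\mathcal W_n^m .
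\end{equation}
Put $A_w=s^{-1}\mathcal J\mathsf A_w$. We regard it as the lifting of a $p$-periodic pair $\binom MN$. Rows $1,\dots,p$ form $M$, and row $0$ followed by $p-1$ zero rows forms $N$. This identifies $\CC^{p+1}$ with a subspace of $\CC^{2p}$. Since $M(0)$ is a positive multiple of $I$ and $N(0)=0$, the system $P_w=NM^{-1}$ is scalar and strictly causal.

\begin{lemma}\label{lplants}
There are $\varepsilon_0>0$ and $C_1$, depending only on $b$ and $m$, such that for $\varepsilon\le\varepsilon_0$:
\begin{itemize}
\item[i)] $A_w\in\mathcal F_p(b)$, and in case I also $P_w\in\mathcal P(b)$;
\item[ii)] $\gap(P_w,P_{w'})\le C_1(\|w-w'\|+\varepsilon)$;
\item[iii)] in case II, $\|A_w-A_{w'}\|\le C_1\|w-w'\|$.
\end{itemize}
\end{lemma}
{\bf Proof.} All implied constants depend only on $b$ and $m$.

i) We have $\|A_w\|\le1$. By (\ref{approx}), $(\mathcal J\mathsf L_w)(\mathcal J\mathsf A_w)=I+O(\varepsilon)$. Since $s(1+4\rho)<1/b$, a Neumann series gives an $H^\infty$ left inverse $L_w$ of $A_w$ with norm at most $1/b$. Pad it with zero columns and write $L_w=(X\;\;Y)$. Then $X(0)=M(0)^{-1}$ is diagonal, and only the first column of $Y$ is nonzero. Hence $L_w$ is causal in the original time scale.

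Conjugating all the variables conjugates $\mathsf A_w$, because the $f_k$ are even. The polynomial $A_w$ therefore has real coefficients. Finally, $\|A_wL_w\|\le1/b$.

ii) By (\ref{approx}), the range of $A_w(z)$ is within gap $O(\varepsilon)$ of $\nu_m(\iota(z))^\perp$. By (\ref{gate}), $\nu_m$ changes by $O(\|w-w'\|)$ when $w$ is replaced by $w'$. We pass from these pointwise gaps to the gap of the plants as in \cite{vinnicombe}. If $v\in\mathcal G_t(P_w)$, then $v'=A_{w'}L_{w'}v$ lies in $\mathcal G_t(P_{w'})$, and almost everywhere on $\TT$
\[
|v(z)-v'(z)|\le(1+1/b)\operatorname{dist}\bigl(v(z),\operatorname{ran}A_{w'}(z)\bigr)=O(\|w-w'\|+\varepsilon)\,|v(z)| .
\]
Integrate the square of this inequality, and then exchange $w$ and $w'$.

iii) In case II, $\mathsf A_w$ is itself a smooth function of the $\zeta_k$. Apply (\ref{gate}) and $\|\mathcal J\|\le1$. $\blacksquare$

\section{Ill-Posedness in the Gap Metric and for LTV Factors}\label{negative}
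On the set where all the $f_k$ equal one, the vector $Ge_0$ is exponentially close to the graph of the plant. Any closed loop with a moderate norm turns this fact into a function to which Lemma~\ref{lrare} applies.

\begin{theorem}\label{tgap}
Let $0<b<1$ and $0<\beta\le1$. There is $c=c(b,\beta)>0$ such that, for every design of margin $\beta$ on $\mathcal P(b)$ and every $\delta>0$, two plants at gap at most $\delta$ receive controllers at gap at least $c$. In particular $\beta_\star(\mathcal P(b))=0$.
\end{theorem}

\begin{theorem}\label{tltv}
Let $0<b<1$, $p\ge1$ and $4(1+\rho^2)^{-p/2}<\beta\le1$, with $\rho$ as in {\rm(\ref{law})}. There is $c=c(b,\beta,p)>0$ such that, for every design of margin $\beta$ on $\mathcal F_p(b)$ and every $\delta>0$, two models with $\|A-A'\|\le\delta$ receive controllers at gap at least $c$. In particular $\beta_\star(\mathcal F(b))=0$.
\end{theorem}
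{\bf Proof of Theorems \ref{tgap} and \ref{tltv}.} For Theorem~\ref{tgap} use case I, with $m$ so large that $4s^{-m}<\beta$. For Theorem~\ref{tltv} use case II with $m=p$, where this inequality holds by hypothesis.

Put $C_0=2\beta^{-1}(1+\rho)^m$, and take $c_0$ from Lemma~\ref{lrare}. Given $\delta'\in(0,1]$, take the corresponding $n$. Choose $\varepsilon\le\min(\varepsilon_0,\delta')$ with
\begin{equation}\label{small}
2\beta^{-1}\bigl(s^{-m}+2\varepsilon(1+\rho)^m\bigr)\le\tfrac12 ,
\end{equation}
and then choose $D$ as in (\ref{approx}). Put $D_k=D^{2k-2}$.

Let $K_w$ be the controller assigned to the model indexed by $w$, and let $\Pi_w$ be its closed loop. By (\ref{bezout}), the time average has the form $\Pi_w^\natural=A_wL$, where $L$ is an $H^\infty$ left inverse of $A_w$. Define
\[
\psi=\mathcal J(G^\circ e_0),\qquad g_w=e_0^\star\,(I-\Pi_w^\natural)\,\psi\ \in H^\infty .
\]
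Since $\|\psi\|\le(1+\rho)^m$, we have $\|g_w\|\le C_0$. Since $\psi(0)=e_0$ and $e_0^\star A_w(0)=0$, we have $g_w(0)=1$.

Let $z\in\Omega_w$. At the point $\iota(z)$ we have $G=G^\circ$ and $s_k=s$ for every $k$. By (\ref{normal}),
\[
G^\circ e_0=\mathsf A_wx+s^{-m}\nu_m\qquad\text{for some }x\text{ with }|x|\le(1+\rho)^m .
\]
By (\ref{approx}), $\psi(z)$ is within $s^{-m}+2\varepsilon(1+\rho)^m$ of the range of $A_w(z)$. This range is annihilated by $I-\Pi_w^\natural(z)$, whose norm is at most $2/\beta$, for almost every $z$. Hence (\ref{small}) gives $|g_w|\le\frac12$ a.e.\ on $\Omega_w$.

Lemma~\ref{lrare} now supplies $w,w'$ with $\|w-w'\|\le\delta'$ and $\|g_w-g_{w'}\|\ge c_0/2$. By Lemma~\ref{lplants}, the two models are at distance at most $2C_1\delta'$. By (\ref{loop}),
\[
\frac{c_0}{2}\le(1+\rho)^m\|\Pi_w-\Pi_{w'}\|\le2\beta^{-2}(1+\rho)^m\bigl(2C_1\delta'+\gap(K_w,K_{w'})\bigr).
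\]
Neither $c_0$ nor $C_1$ depends on $\delta'$. Taking $\delta'$ small proves both statements with $c=c_0\beta^2(1+\rho)^{-m}/8$.

Finally, a design on $\mathcal F(b)$ restricts to every $\mathcal F_p(b)$. Letting $p\to\infty$ gives $\beta_\star(\mathcal F(b))=0$. $\blacksquare$

\medskip
Case I needs the outer factor $o$, whose phase can change a great deal under a small change of $w$. Case II avoids it by using a new sample of the period for each shear. The next two sections show that for coprime factors of a fixed period the margin cannot be driven to zero.

\section{A Corona Theorem with Prescribed Tolerance}\label{corona}
We solve the corona problem along Brownian paths, following Varopoulos \cite{varopoulos}, with an exponential damping factor in the spirit of Jones's formula \cite{jones}. The additional step is an average over widely separated scales, which makes the solution insensitive to uniformly small changes of the path.

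We need the \emph{play operator} \cite{kp}. Given $a>0$, it assigns to a continuous real path $x$ a continuous path $x^a$ of locally bounded variation, depending causally on $x$, such that
\begin{equation}\label{play}
x_0^a=x_0,\quad |x-x^a|\le a,\quad (x-x^a)\,dx^a=a\,|dx^a|,\quad \sup|x^a-\tilde x^a|\le\sup|x-\tilde x| .
\end{equation}
Such approximations are used for pathwise integration in \cite{loch}. For a path $Z$ in $\CC^d$, define $Z^a$ by applying the operator to each of the $2d$ real coordinates. Let $V^a$ be the sum of their variation measures. Then
\[
|Z-Z^a|\le\sqrt{2d}\,a,\qquad |dZ^a|\le dV^a,\qquad \re\langle Z-Z^a,dZ^a\rangle=a\,dV^a .
\]

\begin{theorem}\label{tcorona}
Let $d\ge1$, $0<\sigma\le1$ and $\eta>0$. There are $\delta>0$ and a map $f\mapsto g$, defined on all $f\in(H^\infty)^d$ with $\sigma\le|f|\le1$ in the unit disc, such that
\[
g\in(H^\infty)^d,\qquad f^Tg=1,\qquad \|g\|\le255\sqrt d\,\sigma^{-4},
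\]
and $\|g-\tilde g\|\le\eta$ whenever $\|f-\tilde f\|\le\delta$.
\end{theorem}
{\bf Proof.} \emph{Step 1: a solution along a path.} Let $Z$ be a continuous path with $\sigma\le|Z|\le1$. Put $a_0=\sigma/(2\sqrt{2d})$. An integer $J$ and widths $a_0>a_1>\dots>a_J>0$ will be chosen in Step 3. For $a\le a_0$ define
\[
\Psi^a(t)=\int_0^t\langle Z,dZ^a\rangle-\langle Z_t,Z_t^a\rangle .
\]
Up to a constant, its real part is $aV^a[0,t]+\frac12(|Z_t-Z_t^a|^2-|Z_t|^2)$. Hence $\re(\Psi^a(t)-\Psi^a(u))\ge aV^a[u,t]-1$ for $u\le t$. For $0\le j\le J$ put
\[
\Psi_j=\Psi^{a_0}+\frac1J\sum_{i=1}^j\Psi^{a_i},\qquad W_j=a_0V^{a_0}+\frac1J\sum_{i=1}^ja_iV^{a_i}.
\]
The measures $W_j$ have no atoms and increase with $j$, and
\begin{equation}\label{damp}
\bigl|e^{\Psi_j(u)-\Psi_j(t)}\bigr|\le e^{2-W_j[u,t]} .
\end{equation}

Let $c$ be the complex conjugate of $Z^{a_0}$. Since $|Z-Z^{a_0}|\le|Z|/2$, we have $|c|\le\frac32|Z|$ and $|c^TZ|\ge\frac12|Z|^2$. The antisymmetric matrix measure
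\[
d\Xi=\frac{dc\;c^T-c\;dc^T}{(c^TZ)^2}
\]
therefore satisfies $\|d\Xi\|\le12\sigma^{-3}|dc|\le\kappa\,dW_0$, where $\kappa=24\sqrt{2d}\,\sigma^{-4}$. Define
\[
\Theta_j(t)=\int_0^te^{\Psi_j(u)-\Psi_j(t)}\,d\Xi_u,\qquad
\Theta=\frac1J\sum_{j=0}^{J-1}\Theta_j,\qquad
\Gamma=\frac{c}{c^TZ}-\Theta Z .
\]
Antisymmetry gives $Z^T\Gamma=1$. By (\ref{damp}), $\|\Theta_j\|\le e^2\kappa$. Thus
\[
|\Gamma|\le3/\sigma+e^2\kappa\le255\sqrt d\,\sigma^{-4},
\]
whatever $J$ and the widths are.

\emph{Step 2: analyticity.} Let $B$ be planar Brownian motion started at $0$, let $\tau$ be its exit time from the disc, and take $Z_t=f(B_t)$ for $t<\tau$. Both $dZ=f'(B)\,dB$ and $d\Psi^a=-\langle dZ,Z^a\rangle$ are multiples of $dB$. Since $(dB)^2=0$, It\^o's formula has no second order terms here, and gives
\[
d\Theta_j=d\Xi-\Theta_j\,d\Psi_j,\qquad
d\Bigl(\frac{c}{c^TZ}\Bigr)=d\Xi\,Z-\frac{c\,c^TdZ}{(c^TZ)^2}.
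\]
The terms $d\Xi\,Z$ cancel in $d\Gamma$, so $d\Gamma$ is a multiple of $dB$. Consequently $\Gamma B^k$ is a bounded martingale for each $k\ge0$, and has a limit at $\tau$. Put
\[
g(z)=\EE[\Gamma_\tau\mid B_\tau=z].
\]
Then $\int_\TT g\,z^k=0$ for $k\ge1$, so $g\in(H^\infty)^d$. The norm bound is inherited from $\Gamma$. Since $f(B_t)\to f(B_\tau)$ almost surely, $f^Tg=1$.

\emph{Step 3: the tolerance.} It suffices to arrange that $|\Gamma_t-\tilde\Gamma_t|\le\eta$ for every $t$ and every two admissible paths with $\sup|Z-\tilde Z|\le\delta$. By (\ref{play}), this difference is at most $\|\Theta(t)-\tilde\Theta(t)\|+C(d,\sigma)\delta$.

Fix $t$, and let $u_j$ be the least $u\in[0,t]$ with
\[
\min\bigl(W_j[u,t],\tilde W_j[u,t]\bigr)\le J .
\]
Then $u_0\le\dots\le u_J$. Split the integrals defining $\Theta_j(t)$ and $\tilde\Theta_j(t)$ at $u_j$ and $u_{j+1}$.

By (\ref{damp}) and $dW_0\le dW_j$, the interval $[0,u_j]$ contributes at most $e^{2-J}\kappa$ to each. The intervals $[u_j,u_{j+1}]$ do not overlap. For each path, the norms of their contributions therefore add up, over all $j$, to at most
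\[
e^2\kappa\int_0^te^{-W_0[u,t]}\,dW_0(u)\le e^2\kappa .
\]
These two parts contribute at most $2e^2\kappa(e^{-J}+1/J)$ to $\|\Theta(t)-\tilde\Theta(t)\|$. Fix $J$ so that this is at most $\eta/3$.

It remains to treat $I=[u_{j+1},t]$. By symmetry assume $W_{j+1}(I)\le J$, so that $V^{a_i}(I)\le J^2/a_i$ for $i\le j+1$. Regard $d,\sigma,J,a_0,\dots,a_j$ as fixed. We write $O(1)$ for a quantity bounded in terms of them. We write $o(1)$ for a quantity that tends to zero, uniformly in the paths and in $t$, when we first take the upper limit as $\delta\to0$ and then let $a_{j+1}\to0$.

Call continuous functions $h,\tilde h$ on $I$ \emph{matched} if both are $O(1)$ and both are uniformly within $o(1)$ of a continuous function $k$ whose variation is bounded in terms of the fixed parameters and $a_{j+1}$. The paths $Z,\tilde Z$ are matched, with $k=Z^{a_{j+1}}$. For $i\le j$ so are $Z^{a_i},\tilde Z^{a_i}$, with $k=Z^{a_i}$. Applying a fixed locally Lipschitz function to finitely many matched pairs gives a matched pair.

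Let $x,\tilde x$ be corresponding real coordinates of $Z,\tilde Z$, let $a=a_i$ with $i\le j$, and let $h,\tilde h$ be matched. Replacing both by $k$ and integrating by parts gives, for $u\in I$,
\begin{equation}\label{parts}
\Bigl|\int_u^th\,dx^a-\int_u^t\tilde h\,d\tilde x^a\Bigr|
\le o(1)\bigl(V^a(I)+\tilde V^a(I)\bigr)+\delta\bigl(2\sup|k|+\operatorname{var}k\bigr).
\end{equation}
The last term is $o(1)$. First take $h=x-x^a$ and $\tilde h=\tilde x-\tilde x^a$, and sum over the coordinates. By (\ref{play}),
\[
a\,|V^a(I)-\tilde V^a(I)|\le o(1)\bigl(V^a(I)+\tilde V^a(I)\bigr)+o(1).
\]
Thus $\tilde V^a(I)=O(1)$ once $a_{j+1}$, and then $\delta$, are small. The right side of (\ref{parts}) is therefore $o(1)$ for every matched pair. So the two integrals in (\ref{parts}), as functions of $u$, are again matched, with the first one serving as $k$.

It follows in turn that $\Psi_j(u)-\Psi_j(t)$, its exponential, and the coefficients of $dc$ in the integral defining $\Theta_j(t)$ are matched with their counterparts for $\tilde Z$. For the coefficients we use $|c^TZ|\ge\sigma^2/2$. One more application of (\ref{parts}) shows that the contributions of $I$ to $\Theta_j(t)$ and $\tilde\Theta_j(t)$ differ by $o(1)$.

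We may therefore choose $a_1,\dots,a_J$ successively so that each of these $J$ differences is at most $\eta/3$ for all small $\delta$. Finally, take $\delta$ small enough for all of them, and so that $C(d,\sigma)\delta\le\eta/3$. $\blacksquare$

\section{The Margin for Periodic Plants}\label{periodic}
Theorem~\ref{tcorona} passes to matrices by Fuhrmann's method of minors \cite{fuhrmann}. After a correction that restores causality within one period, it gives the other half of (\ref{law}).

\begin{theorem}\label{tperiod}
Let $0<b<1$, $p\ge1$ and $\rho=(b^{-1/2}-1)/4$. Then
\[
2^{-9}(b^5/4)^p\ \le\ \beta_\star(\mathcal F_p(b))\ \le\ 4(1+\rho^2)^{-p/2}.
\]
The lower bound is achieved with $p$-periodic controllers, by designs that depend on the tolerance.
\end{theorem}
{\bf Proof.} The upper bound follows from Theorem~\ref{tltv}.

For the lower bound, lift $A\in\mathcal F_p(b)$ to a $2p\times p$ matrix over $H^\infty$. The time average of a left inverse shows that the singular values of $A(z)$ lie in $[b,1]$ throughout the disc. Let $\pi_1,\dots,\pi_d$ select the possible sets of $p$ rows, so that $d\le4^p$, and put $f_i=\det(\pi_iA)$. By the Cauchy--Binet formula, $b^p\le|f|\le1$.

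Take $g$ from Theorem~\ref{tcorona}, with $\sigma=b^p$ and tolerance $\eta'$, and put
\[
L_1=\sum_{i=1}^d g_i\operatorname{adj}(\pi_iA)\,\pi_i .
\]
Then $L_1A=I$. The adjugate of a contraction is a contraction, so $\|L_1\|\le\sqrt d\,\|g\|\le255\cdot4^pb^{-4p}$.

The matrix $M(0)$ is a lower triangular contraction. Its diagonal entries have modulus at least $b$, because $X_{tt}M_{tt}=1$ for a left inverse of norm at most $1/b$. Hence $L_0=(M(0)^{-1}\;\;0)$ has norm at most $b^{-p}$. Put
\[
L=L_0+(I-L_0A)L_1 .
\]
Then $LA=I$ and $L(0)=L_0$, so $L$ is causal in the original time scale. Moreover,
\[
\|AL\|\le b^{-p}(1+2\|L_1\|)\le2^9\,4^pb^{-5p}.
\]
Through (\ref{bezout}) this defines a design with the stated margin.

The minors, the adjugates and $L_0$ are Lipschitz functions of $A$ on $\mathcal F_p(b)$. For sufficiently close models, the closed loops $AL$ therefore differ by at most $C(b,p)\eta'$. By (\ref{loop}), the gap between the controllers obeys the same bound. Since $\eta'$ is arbitrary, the proof is complete. $\blacksquare$

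\medskip
Comparing the case $p=1$ with Theorem~\ref{tgap} shows that the two descriptions of an LTI plant cannot be matched uniformly, whether or not the factors are normalized.

\begin{corollary}
Let $0<b'\le b<1$. No map from $\mathcal P(b)$ to $\mathcal F_1(b')$ that assigns to each plant one of its coprime factorizations is uniformly continuous.
\end{corollary}
{\bf Proof.} Composing such a map with the designs of Theorem~\ref{tperiod} would make $\mathcal P(b)$ well posed at a positive margin, contrary to Theorem~\ref{tgap}. $\blacksquare$

\section{Conclusion}\label{conclusion}
For plants of unrestricted order, giving up performance does not remove the sensitivity of robust controller design to model errors. In the gap metric no fixed positive margin is compatible with every tolerance. For coprime factor models such a margin exists at each period, decays exponentially with the period, and vanishes for general LTV plants. The negative statements cover every synthesis method, mixed sensitivity included, that keeps the whole closed loop $\Pi$ uniformly bounded on these classes.

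The results have three limitations. The order of our plants grows as the model error shrinks, and the constant $c$ in Theorems~\ref{tgap} and \ref{tltv} is very small; nothing is asserted for bounded order. The exact exponential rate in (\ref{law}) is not determined. The designs of Theorem~\ref{tperiod} depend on the tolerance, and we have not decided whether a single uniformly continuous design of positive margin exists on $\mathcal F_p(b)$.

\end{document}
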